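# Weak pressure control cuts off avalanches in overdamped Burridge–Knopoff models with random friction

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing pressure controllers for generalized Burridge–Knopoff (GBK) models prevent avalanches by overpowering frictional weakening. We ask what remains possible when the available pressure is far too small for that. We study nearest-neighbor models without inertia, in any dimension $d$, whose side is at least their elastic length. Friction depends on slip. It is bounded above and away from zero, stationary in slip, and independent and identically distributed between blocks. Its weakening may be arbitrarily steep. Pressure can change by a fraction $\delta$ of the normal force, at wells about $q$ blocks apart.

We prove three results, for arbitrarily small $\gamma=\delta/q^d$. (a) A saturated local feedback, tuned by one number, gives event sizes a stretched-exponential tail beyond $\gamma^{-C}$, uniformly in the number $n$ of blocks and in the loading stiffness. (b) For soft loading springs, a fixed pumping schedule that uses no measurements leaves at most a fraction $\varepsilon$ of the slip in events larger than $(\log n/\varepsilon\gamma)^{C}$. (c) For an explicit asperity friction, a lattice of wells and soft loading springs, every controller leaves most of the slip in events of size at least $c/\gamma$. Without control this size diverges as the springs soften.

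In this asperity model, any nonzero control authority therefore removes self-organized criticality, and the best attainable event size lies between two powers of $1/\gamma$.

## 1 Introduction

Spring-block models (Burridge & Knopoff, 1967) store energy slowly and release it in avalanches. With heterogeneous friction and no dynamic overshoot, they are expected to settle at a depinning critical point, where only the loading stiffness limits the size of events (Fisher et al., 1997). This is a standard picture of self-organized criticality (SOC).

Stefanou (2020) proposed to control this behavior through the dependence of friction on fluid pressure. His regulator acts on every block, is designed from a bound on the steepest frictional weakening, and may use any pressure. Later work added fault models, experiments and underactuation (Stefanou & Tzortzopoulos, 2022; Gutiérrez-Oribio et al., 2023, 2024), still with the aim of stabilizing the frictional instability itself. The 2020 paper leaves pressure limits untreated. It also suggests that partial control might limit the size of the next cascade.

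There is numerical support for this suggestion. Triggering small events reduces large ones in sandpiles (Cajueiro & Andrade, 2010) and in crack fronts (Barés & Bonamy, 2020). Interventions in sandpiles have also been analyzed by Noël et al. (2013) and de Jongh et al. (2026a, 2026b). For a frictional lattice, we know of no theorem that relates the strength of a weak controller to the size of the remaining events.

Here we prove such theorems for overdamped models with random slip-dependent friction. The controller may be unable to stabilize even one block, and most blocks may have no well. We show how to:

1. cut off the avalanches by feedback, at a size independent of the system,
2. move almost all slip into small events without observing the system, and
3. bound from below, for an explicit friction law, the event size under any controller.

Section 2 describes the model, Section 3 states the results and Section 4 discusses their scope. The proofs are in the Appendices.

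## 2 Theoretical model

### 2.1 Blocks and springs

The blocks occupy the torus $(\mathbb Z/m\mathbb Z)^d$, so $n=m^d$. The Burridge–Knopoff chain has $d=1$ and its usual generalization has $d=2$. Springs of unit stiffness join neighbors. Springs of stiffness $k\in(0,1]$ join the blocks to a driver plate at position $w$. If $u_x$ is the slip of block $x$, the shear force on it is

$$\tau_x=\Delta u_x+k(w-u_x),\qquad \Delta u_x=\sum_{y\sim x}(u_y-u_x).\tag{1}$$

Throughout, $m\ge\max(3,k^{-1/2})$. Here $k^{-1/2}$ is the elastic length.

### 2.2 Friction and events

The strength of block $x$ is $(1-P_x)F_x(u_x)$, where $P_x$ is the pressure change relative to the normal force. We assume:

**(F)** The functions $F_x:\mathbb R\to[F_*,1]$, with $F_*>0$, are random, upper semicontinuous, independent and identically distributed. Their law is invariant under shifts of the slip.

No bound on the weakening slope, and no decay of correlations in slip, is required.

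We neglect inertia and treat loading as infinitely slow compared with events. A *motion* is a continuous path $(w,u,P)(t)$, together with disjoint open time intervals called *events*. It starts from $w=0$, $u=0$. Both $w$ and $u$ are nondecreasing, $w\to\infty$, and $w$ is constant during each event. Two rules hold:

- **(M1)** If $\tau_x<(1-P_x)F_x(u_x)$ at time $t$, then $u_x$ is constant just after $t$.
- **(M2)** Outside events the system is *at rest*, meaning that $\tau_x\le(1-P_x)F_x(u_x)$ for all $x$.

For example, overloaded blocks may advance one at a time to their next position of rest. Creep between events is allowed.

The *size* of an event is the total slip of all blocks during it, the analog of seismic moment. Total slip grows like $nw$, so the fraction released in events larger than $s$ is

$$\Phi(s)=\limsup_{T\to\infty}\frac1{nT}\,\mathbb E\big[\text{total size of the events larger than }s\text{ with }w\le T\big].\tag{2}$$

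### 2.3 Bounded and sparse input

Let $Q_r(z)=\{x:|x-z|_\infty<r\}$. The set $W$ of wells meets every cube $Q_q(z)$, where $q\ge1$ is an integer. The input satisfies

$$|P_x|\le\delta\,1_W(x),\qquad 0<\delta\le\tfrac12 .\tag{3}$$

We call $\gamma=\delta/q^d$ the *control authority*. Positive constants $c,C$ depend only on $d$ and $F_*$.

## 3 Controlling avalanches with weak inputs

### 3.1 Self-organized criticality and the limits of control

Assumption (F) allows constant friction, which produces no avalanches. A lower bound therefore needs a specific law.

In the *asperity model*, $F_x=1/4$ except at the points of $\beta_x+a_0\mathbb Z$, where $a_0=1/(8d+4)$. At these points $F_x$ has peaks that are uniform on $[3/4,1]$. The phases $\beta_x$ are uniform on $[0,a_0)$. All phases and peaks are independent, so (F) holds.

**Theorem 1.** *Consider the asperity model with $\delta\le1/10$, $W=q\mathbb Z^d$, $q$ dividing $m$, and $k\le\gamma^{C}$. Every motion satisfying (3) has*

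$$\Phi(s)\ge1-C\gamma s\qquad(s>0),$$

*even if the pressure is chosen with complete knowledge of the friction. Without control, $\Phi(s)\ge1-Ck^{c}s$ for small $k$.*

As $k\to0$, the uncontrolled system thus releases almost all its slip in events of diverging size. This is the sense in which we call it critical.

### 3.2 Saturated feedback

Appendix B constructs a critical force $f_c\in[0,1]$, which depends only on $d$ and the law of the friction. Given a number $\xi$, let $e_x=u_x-w+\xi$ be the error in tracking the plate at distance $\xi$. The control law is

$$b_x=-\delta F_*\,1_W(x)\,\frac{e_x}{1+|e_x|},\qquad P_x=\frac{b_x}{\max(\tau_x+b_x,\,F_*)} .\tag{4}$$

It satisfies (3). A well needs only the plate position and the slips of its block and the adjacent blocks.

**Theorem 2.** *Assume (F) and $|k\xi-f_c|\le c\gamma$. For every motion under (4) and every $s\ge\gamma^{-C}$,*

$$\Phi(s)\le\exp(-s^{c}).$$

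*The probability of an event larger than $s$ while $2/k\le w\le 2/k+T$ is at most $n(T+1)\exp(-s^c)$.*

Neither $n$ nor $k$ enters the cutoff. When $k\le\gamma^C$, one reading of $w-u_x$ on the uncontrolled system, after its initial loading, gives a valid $\xi$ with high probability. This follows from (C2).

### 3.3 Driving the system without measurements

The law (4) reacts during events, which a real well could hardly do. The second strategy needs no reaction. It recalls the proposal of Raleigh et al. (1976) to lock parts of a fault while releasing the part between them. Here, however, the pressure is too weak to lock anything.

Choose a maximal set of centers at mutual Euclidean distance at least $L/2$. The cubes $Q_L(z)$ around them are the *windows*. A *sweep* visits each window once, in one *stage*, while the plate advances by a total of $w_s$. Sweeps repeat indefinitely. Each stage begins and ends at rest, and during it:

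- the wells outside the window are held at $P=-\delta$;
- the wells inside have $-\delta\le P\le0$, and they all have $P=0$ at some time of rest.

**Theorem 3.** *Assume (F). Let $0<\varepsilon\le1/2$ and $s_*=(\log n/\varepsilon\gamma)^{C}$, and suppose $k\le1/s_*$. There are $L$ and $w_s$, depending only on $d,F_*,n,\gamma,\varepsilon$, such that every motion following this schedule has*

$$\Phi(s_*)\le\varepsilon .$$

*This remains true if the strength in (M1)–(M2) is perturbed, in any history-dependent way, by at most $c\varepsilon\gamma$.*

The pressure may stay constant during events, and $f_c$ need not be known. Consider the asperity model with $m$ of order $k^{-1/2}$. The sweep reduces the event size that carries the slip from a power of $n$ to a power of $\log n$.

## 4 Discussion and concluding remarks

### 4.1 Self-organized criticality control

Stabilizing every block requires the pressure to compete with the friction drop. Limiting large avalanches requires it to compete only with fluctuations in the strength of large regions. Proposition B shows that these decay as a power of the size of the region. Any authority $\gamma>0$ therefore prevails beyond a scale polynomial in $1/\gamma$. Theorem 1 shows that a polynomial dependence is unavoidable in general.

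Several ingredients are borrowed. The no-passing property is due to Middleton (1992). The shift identity (A3) is the statistical tilt symmetry (see Narayan & Fisher, 1993), which Dembin et al. (2024) use rigorously for ground states. That a linear restoring spring cuts off avalanches is familiar in physics (Rosso et al., 2009).

Bodineau and Teixeira (2015) developed a renormalization criterion for interface motion. Our use of quadratic test functions across scales follows stochastic homogenization (Caffarelli & Souganidis, 2010; Armstrong & Smart, 2014). Deriving sharp thresholds from influences follows Friedgut and Kalai (1996). We know of no published form of Proposition B, so we prove it in full.

### 4.2 Implications and limitations for earthquakes

The results replace large events by small ones. They do not make slip aseismic, and Theorem 1 shows that weak inputs cannot do so in general. The exponents in the upper bounds are large and not computed, so they are not design values.

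The model omits inertia, long-range elasticity and fluid transport. Healing and rate effects are covered only within the small tolerance of Theorem 3. A sweep also has a number of stages that grows with $n$, so it needs correspondingly slow loading. The optimal exponent, and the extension to elastic half-spaces, remain open.

## Appendix A: Equilibria and comparison

For a finite $D\subset\mathbb Z^d$, let $\partial D$ be its outer boundary and $\bar D=D\cup\partial D$. Norms are supremum norms. Let $H_Dv$ be the harmonic extension of $v|_{\partial D}$. Let $G_Df$ solve $-\Delta G_Df=f$ with zero boundary values. Then $v=H_Dv-G_D\Delta v$. A *slab* of half-width $r$ is a set $\{|x_i-y|\le r\}$.

We use standard lattice estimates on $Q=Q_r(z)$ (see Lawler & Limic, 2010, Chapter 6). The inhomogeneous versions follow by subtracting the Green potential.

- **(L1)** $(r^2-|x-z|^2)/2d\le G_Q1(x)\le r^2/2$. The potential of a slab of half-width $r'\ge1$ is at most $Crr'$.
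- **(L2)** $G_Q(z,x)\ge cr^{2-d}$ for $|x-z|_\infty\le r/2$. Hence $G_Q1_W(z)\ge4c_0r^2q^{-d}$ for $r\ge8q$, with a constant $c_0\le1/8$.
- **(L3)** $|v_x-v_z|\le C|x-z|(\|v\|/r+r\|\Delta v\|)$ for $|x-z|_\infty\le r/2$. If $v$ is harmonic and $r'\le r/2$, then on $\bar Q_{r'}(z)$ it is within $C\|v\|(r'/r)^3$ of a harmonic quadratic polynomial.
- **(L4)** If $v\ge0$ and $|\Delta v|\le4$ on $\mathbb Z^d$, then $\max_{\bar Q}v\le C(\min_{\bar Q}v+r^2)$.

A *forcing* is a family of continuous nonincreasing functions $R_x$. Call $v$ *stable* in $D$ if $\Delta v_x+R_x(v_x)\le F_x(v_x)$ for all $x\in D$.

The stable functions with given boundary values form a nonempty set that is bounded below. It is closed under minima and, by upper semicontinuity, under limits. We call its least element the *equilibrium*. The same definition applies on the whole torus when the forcing has slope at most $-k$. Equilibria have three properties.

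- **(A1)** $0\le\Delta v+R(v)\le1$. A site with a negative value could be lowered.
- **(A2)** An equilibrium lies below every stable function with larger boundary values, since their minimum is stable. It is also the equilibrium in each subset, since a smaller stable function there could be glued in.
- **(A3)** Put $F^h_x(s)=F_x(s+h_x)$. Then $v$ is an equilibrium for $F$ and $R$ exactly when $v-h$ is one for $F^h$ and $R(\cdot+h)+\Delta h$. For deterministic $h$, the landscapes $F^h$ and $F$ have the same law.

*No-passing.* Suppose that $u(t_0)\le v$ in $D$ and $u(t_1)\le v$ on $\partial D$. Suppose also that, during $[t_0,t_1]$, the strict inequality in (M1) holds at $x\in D$ whenever $u\le v$ and $u_x=v_x$. Then $u(t_1)\le v$. To see this, consider the last time at which $u\le v$.

Rule (M1) also keeps $\tau\ge0$. Since $\tau=(k-\Delta)(w-u)$, every state of rest satisfies

$$0\le\tau\le2,\qquad 0\le k(w-u)\le2,\qquad|\Delta u|\le2.\tag{A4}$$

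**Lemma A.** *Let $D$ lie in a cube of radius $\Lambda\ge r$, and put $D_x=D\cap Q_r(x)$. Suppose $|v-H_{D_x}v|(x)$ is at most $t'r^2$ on $D$, and at most $tr^2$ outside $K$ slabs of half-width $r$. Then*

$$\|v-H_Dv\|\le C\Lambda^2(t+Kt'r/\Lambda).$$

*Proof.* Run a simple random walk from $X_0=x$. Let $X_{j+1}$ be its exit point from $D_{X_j}$, until it leaves $D$. Then

$$(v-H_Dv)(x)=\mathbb E\sum_j(v-H_{D_{X_j}}v)(X_j).$$

Every step but the last has length at least $r$, and $\mathbb E\sum|X_{j+1}-X_j|^2\le C\Lambda^2$. So there are at most $C\Lambda^2/r^2$ steps on average.

For a slab, consider $(r^2+(x_i-y)^2)^{1/2}$. It is convex and 1-Lipschitz, with second derivative at least $c/r$ on the doubled slab. The squared $i$-th increments of the steps starting in the slab therefore have expected sum at most $Cr\Lambda$. By optional stopping, each coordinate carries $1/d$ of the mean squared length of a step. So at most $C\Lambda/r$ steps start in the slab on average. ∎

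## Appendix B: The critical force

Let $v$ be the equilibrium in $Q_r=Q_r(0)$ with constant forcing $a$ and zero boundary values. Put $E_r(a)=\|v\|/r^2$.

A *test* consists of a cube $Q$ of radius $r$, a deterministic slip-independent forcing $f$, and deterministic boundary values $g$. It is *passed* at level $a$ with tolerance $t$ if its equilibrium $V$ satisfies

$$\|V-H_Qg-G_Q(f-a)\|\le tr^2 .$$

By (A3), it fails with probability $\mathbb P(E_r(a)>t)$. In particular,

$$\mathbb P\big(E_r(a')>t+|a-a'|\big)\le\mathbb P\big(E_r(a)>t\big).\tag{B1}$$

**Proposition B.** *Under (F), there are $f_c\in[0,1]$, and an integer $\Gamma\ge2$ and $\alpha,\sigma>0$ depending only on $d$, such that for every power $r$ of $\Gamma$ and all $t>0$,*

$$\mathbb P\big(E_r(f_c)>t\big)\le C\exp\big(-c(tr^\alpha)^\sigma\big).$$

We use the influence inequality of Bourgain et al. (1992), in the form of Grimmett et al. (2016, Theorem 2.3). Let $A$ be an event in a finite power of a finite uniform probability space. Let $I_i$ be the probability that $1_A$ is not constant along the fiber of coordinate $i$. If $0<\mathbb P(A)<1$, then

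$$\sum_iI_i\ge c\,\mathbb P(A)(1-\mathbb P(A))\log\big(1/\max_iI_i\big).\tag{B2}$$

*Proof of Proposition B.* We choose $\sigma$, a large $p$, a small $\epsilon$, integers $K$ and $N$, and a large even integer $M\ge N$, in this order. All depend only on $d$. Constants $C$ do not depend on $p,\epsilon,K,N,M$.

Put $\Gamma=NM^{11}$. We construct $a_j\in[0,1]$ with $|a_{j+1}-a_j|\le C_12^{-j}$ and

$$\mathbb P\big(E_{\Gamma^j}(a_j)>\lambda2^{-j}\big)\le M^{-p\lambda^\sigma}\qquad(\lambda\ge1).\tag{B3}$$

By (B1), the proposition follows with $f_c=\lim a_j$ and $\Gamma^\alpha=2$. For $j=0$, any $a_0\in[0,1]$ works by (A1) and (L1). Assume the construction up to $j$, and write $a=a_j$, $\omega=2^{-j}$, $\ell=M^{10}\Gamma^j$.

**Step 1: uniformity in the boundary values.** Let $B$ be a cube of radius $\ell$, and let $t=\lambda\omega$ with $\lambda\ge1$. We define an event, "$B$ is *$t$-regular*", that depends only on the friction in $B$ and fails with probability at most $M^{-0.9p\lambda^\sigma}$. On it, every equilibrium in $B$ with forcing $a$ satisfies

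$$\|v\|_{\partial B}\le M^5t\ell^2\ \Longrightarrow\ \|v-H_Bv\|\le C_0t\ell^2.\tag{B4}$$

Put $t_i=M^{i/2}t$, and $r_i=\Gamma^{j-i}$ for $i\le j$. By (B1) and (B3),

$$\mathbb P(E_{r_i}(a)>t_i)\le M^{-p(\lambda M^{i/4})^\sigma}\le M^{-(i+1)p\lambda^\sigma}.$$

Let $\varrho$ be the sup-distance to $\partial B$, and define

$$b=16d\,G_B\Big(\sum_{i\ge0}t_i1_{\{\varrho\le2M^{-i}\ell\}}\Big).$$

By (L1), $0\le b\le C_0t\ell^2$.

Suppose first that $\|v\|\le2M^5t\ell^2$ on all of $\bar B$, and that $v-H_Bv-b$ has a positive maximum $s$ at $x$. Choose $i$ with $M^{-i-1}\ell<\varrho(x)\le M^{-i}\ell$. At the maximum, $16dt_i\le-\Delta v_x\le1$, so $i\le j$. Put $r=r_i$. From a fixed grid of spacing comparable to $r$, choose $z$ with $|z-x|\le r/2$, and let $Q=Q_r(z)$.

By (L3), $H_Bv+s$ is within $CM^5t\ell^2(r/\varrho(x))^3\le tr^2$ of a harmonic quadratic on $\bar Q$. It is therefore within $2tr^2$ of some $\pi$ in a fixed net of $M^{C(i+1)}$ harmonic quadratics. The function $g=b+\pi+2tr^2$ satisfies

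$$g\ge v\text{ on }\bar Q,\qquad g_x\le v_x+4tr^2,\qquad\Delta g\le-16dt_i\text{ in }Q .$$

If the test $(Q,a,g)$ is passed with tolerance $t_i$, then (A2) and (L1) give

$$v_x\le H_Qg(x)+t_ir^2\le g_x-6t_ir^2+t_ir^2<v_x,$$

a contradiction. A negative minimum of $v-H_Bv+b$ is excluded symmetrically. There are $M^{C(i+1)}$ tests for each $i$. If all pass, then $|v-H_Bv|\le b$.

Call $B$ $t$-regular if these tests pass for each of $t,2t,4t,\dots$. A union bound gives the stated probability. To deduce (B4), take the least $l\ge0$ with $\|v\|\le2M^52^lt\ell^2$. If $l\ge1$, we would get $M^52^l<M^5+C_02^l$, which is false. So $l=0$.

**Step 2: larger cubes.** Let $L$ be a multiple of $\ell$ with $M\ell\le L\le M^2\ell$. The *boxes* are the cubes $Q_\ell(z)\subset Q_L$ with $z\in\ell\mathbb Z^d$. Assign each $x\in Q_L$ to a box containing $Q_{\ell/2}(x)\cap Q_L$. The sites assigned to $B$ form its *cell*. For $D\subset B$, the maximum principle gives $\|v-H_Dv\|\le2\|v-H_Bv\|$. We claim

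$$\mathbb P\big(E_L(a)>C_2\lambda\omega\big)\le M^{-1.5p\lambda^\sigma}\qquad(\lambda\ge1).\tag{B5}$$

Suppose $C_2t<E_L(a)\le2C_2t$, where $t=2^l\lambda\omega$. The amplitude condition in (B4) then holds. Suppose also that all boxes are $Mt$-regular and that no two disjoint boxes fail to be $t$-regular. The failing boxes lie in six slabs of half-width $\ell/2$. Lemma A gives $E_L(a)\le C(t+Mt\ell/L)$, a contradiction if $C_2$ is large.

By independence, these regularity assumptions fail with probability at most $M^{C-1.8p(2^l\lambda)^\sigma}$. Summing over $l\ge0$ proves (B5).

**Step 3: concentration at the center.** Fix $L=M\ell$. Let $v=v(F)$ be the equilibrium in $Q_L$ with forcing $a$ and zero boundary values, and let $\mu$ be a median of $v_0$. We show that

$$\mathbb P\big(|v_0-\mu|>\epsilon\omega L^2\big)\le M^{-c\epsilon}.\tag{B6}$$

Put $C_3=16dC_0$. For a box $B$, define $h=h_B$ by

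$$-\Delta h=C_3\omega1_B\ \text{ in }Q_L,\qquad h=C_3\omega\ell^21_{\partial B}\ \text{ on }\partial Q_L .$$

By (L1), $0\le h_B\le h_*:=C\omega L^2/M$ and $\sum_Bh_B\le C\omega L^2$. Let $v^\pm(F)=v(F^{\pm h})\pm h$. These are the equilibria with forcing $a\pm C_3\omega1_B$ and boundary values $\pm h$, so $v^-\le v^+$.

Let $\Omega$ be the event that, for $F$ and every $F^{\pm h_B}$, all boxes are $\omega$-regular and $\|v\|\le C_2\omega L^2$. Then $\mathbb P(\Omega^c)\le M^{-p/2}$. If $F,F'\in\Omega$ agree outside the cell of $B$, we claim that

$$v^-(F)\le v(F')\le v^+(F).\tag{B7}$$

Let $V$ be the equilibrium in $B$ for $F'$, with forcing $a$ and boundary values $v^+1_{Q_L}$. Applying (B4) for $F'$ and for $F^h$ gives

$$v^+-V\ge G_B(C_3\omega)+H_B(h1_{\partial Q_L})-2C_0\omega\ell^2 .$$

A walk from a site $x$ of the cell leaves $B$ either through $\partial Q_L$ or at distance at least $\ell/2$. Moreover, $2d\,G_B1(x)$ is its mean squared displacement. The first two terms on the right therefore total at least $C_3\omega\ell^2/8d$. Hence $V\le v^+$ on the cell.

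Consider the function equal to $\min(V,v^+)$ in $B$, to $v^+$ elsewhere in $Q_L$, and to zero on $\partial Q_L$. It is stable for $F'$, which proves the upper bound in (B7). Replacing $F',F$ by $F^{-h},(F')^{-h}$ proves the lower bound.

Now put $\Psi(y)=\mathbb P(v_0>y)$ and $\Pi_B=\{v^-_0\le y<v^+_0\}$. By (A3),

$$\mathbb P(\Pi_B)=\Psi(y-h_B(0))-\Psi(y+h_B(0)).\tag{B8}$$

To apply (B2) despite $\Omega^c$, draw $J=M^{6d}$ independent copies of the friction in each cell. Let $\hat{\mathbb P}$ choose one copy per cell, uniformly and independently. By (B7), a fiber on which $1_{\{v_0>y\}}$ is not constant either meets $\Omega^c$ or lies in $\Pi_B$. So the influence of the cell is at most $\hat{\mathbb P}(\Pi_B)+J\hat{\mathbb P}(\Omega^c)$.

For any event $A$, the variable $\hat{\mathbb P}(A)$ has mean $\mathbb P(A)$ and variance at most $1/J$. Indeed, it is an average over cyclic diagonals of means of $J$ independent indicators. By the Chebyshev and Markov inequalities, some sample has $J\hat{\mathbb P}(\Omega^c)\le M^{-2d}$ and reproduces $\Psi(y)$ and every $\mathbb P(\Pi_B)$ within $M^{-2d}$. Hence, whenever $\max_B\mathbb P(\Pi_B)\le M^{-1/2}$,

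$$\sum_B\mathbb P(\Pi_B)\ge c\,\Psi(y)(1-\Psi(y))\log M-C/M.\tag{B9}$$

By (B8), the excluded values of $y$ have measure at most $2h_*M^{1/2}$.

Let $y_0\ge\mu$ and $y_1=y_0+C'\omega L^2/\log M$. Integrate (B9) over the permitted $y\in[y_0+h_*,y_1]$, which have measure at least $(y_1-y_0)/2$. By (B8), the left side integrates to at most $C\omega L^2\Psi(y_0)$. For a large constant $C'$, we obtain

$$\Psi(y_1)\le\tfrac12\Psi(y_0)+1/M .$$

Iterating $\lfloor\epsilon\log M/C'\rfloor$ times, and treating the lower tail likewise, proves (B6).

Set $a_{j+1}=a'=a-\mu/G_{Q_L}1(0)$. By (A1), $a'\in[0,1]$. By (B5), $|a'-a|\le C_1\omega$ with $C_1=2dC_2$. By (A3) and (B6), the equilibrium $V$ in any $Q=Q_L(z)$ with forcing $a'$ and deterministic boundary values $g$ satisfies

$$|V_z-H_Qg(z)|\le\epsilon\omega L^2\tag{B10}$$

except with probability $M^{-c\epsilon}$.

**Step 4: halving the error.** Let $\Lambda=NL=\Gamma^{j+1}$ and $\lambda_0=4(C_1+C_2)$. Define $\sigma$ by $\lambda_0^\sigma=3/2$. For $\lambda\ge\lambda_0$, (B3) at $j+1$ follows from (B1) and (B5). For the remaining $\lambda$, it suffices to prove $\mathbb P(E_\Lambda(a')>\omega/2)\le M^{-2p}$.

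Let $u$ be the equilibrium in $Q_\Lambda$ with forcing $a'$ and zero boundary values. Then $u-G_{Q_\Lambda}(a'-a)$ has forcing $a$ in a shifted landscape. Apply Steps 1 and 2 to it with $\lambda^\sigma=4$, and then Lemma A. Except with probability $M^{-3p}$,

$$\|u-H_Du\|\le C\omega R^2\tag{B11}$$

for every $D\subset Q_\Lambda$ contained in a cube of radius $R\ge\ell$. In particular, $\|u\|\le C\omega\Lambda^2$.

Use (B11) with $R$ a small multiple of $\sqrt\epsilon L$, together with (L3). For some $\theta\in(0,1)$ depending on $\epsilon$ and $N$ but not on $M$, we get

$$|u_x-u_y|\le\epsilon\omega L^2\qquad(x\in Q_{\Lambda-L},\ |x-y|_\infty\le\theta L).\tag{B12}$$

So on $Q_{\Lambda-L}$, $u$ is within $2\epsilon\omega L^2$ of a member of a deterministic list of step functions. The length of the list is bounded independently of $M$.

Take a grid of spacing $\lfloor\theta L\rfloor$ in $Q_{\Lambda-2L}$. Call a grid point $z$ *bad* if (B10) fails for boundary values $g\pm2\epsilon\omega L^2$ with some listed $g$. At any other grid point, (A2) gives $|u-H_{Q_L(z)}u|(z)\le5\epsilon\omega L^2$. By (B12), the same bound holds with $7$ in place of $5$ at sites within $\theta L$ of $z$.

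Let $K=\lceil4p/c\epsilon\rceil$, with $c$ from (B6). For large $M$, independence bounds by $M^{-3p}$ the probability of $K$ bad points with disjoint cubes. Otherwise $3K+4d$ slabs of half-width $L$ cover the neighborhoods of the bad points and $Q_\Lambda\setminus Q_{\Lambda-3L}$. Lemma A with $r=L$, and (B11), now give

$$E_\Lambda(a')\le C\epsilon\omega+C(K+d)\omega/N .$$

This is at most $\omega/2$ if $\epsilon$ is small and then $N$ is large. ∎

From now on all tests are at level $f_c$. Functions on the torus are extended periodically.

## Appendix C: Saturated state feedback

**Lemma C.** *Let $e$ be the equilibrium on the torus for a deterministic forcing $R$, and suppose that $|e|\le2/k$ always. Let $0<\beta\le1/2$, $\beta_1=c_0\beta q^{-d}$ and $h\ge(q/\beta)^C$. If*

$$R(h)\le f_c+\beta_1-\beta1_W,\qquad R(-h)\ge f_c-\beta_1+\beta1_W,$$

*then $\mathbb P(|e_x|>2h)\le\exp(-h^c)$ for every $x$.*

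*Proof.* Suppose $e_x>2h$. Put $\phi_z=\beta_1|z-x|^2/2d$, and let $e-\phi$ attain its maximum $s>2h$ at $y$. Choose $h'=2^ih$ with $2h'<e_y\le4h'$. Let $r$ be the largest power of $\Gamma$ with $16r^2\le h'$. Then $8q\le r\le m/4$.

Round $s$ up to a multiple $s'$ of $\beta_1r^2$. Consider the test on $Q=Q_r(y)$ with forcing $f_c+\beta_1-\beta1_W$, boundary values $\phi+s'$ and tolerance $\beta_1$. If it passes, its equilibrium $V$ is within $\beta_1r^2$ of

$$\phi+s'+G_Q(2\beta_1-\beta1_W).$$

By (L1) and (L2), $V_y\le e_y-\beta_1r^2$. Also $V\ge\phi_y/2+s-2r^2\ge h$ in $Q$, so $V$ is stable for $R$. Since $V\ge e$ on $\partial Q$, this contradicts (A2).

If $e_x<-2h$, maximize $-e-\phi$ instead. Use the forcing $f_c-\beta_1+\beta1_W$ and boundary values $-\phi-s'$. A passed test has $V\le-h$ and $V_y>e_y$. But $\min(V,e)$ is then stable for the forcing of $V$, which contradicts minimality.

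For each $h'$, there are at most $(h')^C$ choices of $(y,s')$. Proposition B and a sum over $i$ finish the proof. ∎

*Proof of Theorem 2.* Under (4), the quantities $\tau_x-(1-P_x)F_x$ and $\tau_x+b_x-F_x$ have the same sign. If $\tau_x+b_x\ge F_*$, the first equals the second times $\tau_x/(\tau_x+b_x)>0$. Otherwise both are negative. In the variable $e$, the closed loop therefore has the forcing

$$R_x(e)=k\xi-ke-\delta F_*1_W(x)\frac{e}{1+|e|}$$

and the landscape $F^{w-\xi}$.

Let $e(w)$ be its equilibrium, and put $U(w)=e(w)+w-\xi$. The process $e(w)$ is stationary and $U(w)$ is nondecreasing. Applying (A1) at the extrema gives $|e|\le2/k$ and $U(w)\ge w-2/k$. Lemma C with $\beta=\delta F_*/2$ yields

$$\mathbb P(|e_x(w)|>h)\le\exp(-h^c)\qquad(h\ge\gamma^{-C}).\tag{C1}$$

The lemma also applies to the uncontrolled equilibrium $U^0(w)$. Take $R(e)=f_c-ke$, $q=1$, $\beta=k^\kappa$ and $h=k^{\kappa-1}$, with a small constant $\kappa>0$. For small $k$, this gives

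$$\mathbb P\big(|k(w-U^0_x(w))-f_c|>2k^\kappa\big)\le\exp(-k^{-c}).\tag{C2}$$

For $w\ge2/k$, minimality and no-passing give $U(w)\le u\le U(w')$ for every $w'>w$. The slip in events at $w$ is therefore at most $S(w)=U(w+)-U(w)$. By stationarity, both assertions of the theorem follow from

$$\mathbb E\sum_{0\le w<1}S_x(w)\,1\Big\{\sum_yS_y(w)>s\Big\}\le\exp(-s^c)\quad\text{for every }x.\tag{C3}$$

We first show that distant blocks rarely jump together. Let $\rho=\lfloor|x-y|_\infty/2\rfloor\ge\gamma^{-C}$, with distance measured on the torus, and put $h=\rho^{1/4}$. Let $\tilde R$ equal $R$ on $[-h,h]$ and continue with slope $-2$. Then $\tilde R\ge R$ on $(-\infty,h]$, and

$$\tilde R'\le-\nu1_W,\qquad\nu=\delta F_*/(1+h)^2 .$$

Let $e^\pm(w)$ be the equilibria in $Q=Q_\rho(x)$ with forcing $\tilde R$ and boundary values $\pm h$. If $|e|\le h$ on $\bar Q$, then $e^-\le e\le e^+$. Indeed, $e$ is stable for $\tilde R$, and $\min(e,e^+)$ is stable for $R$.

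Let $\psi$ solve $\Delta\psi=\nu1_W\psi$ in $Q$, with $\psi=2h$ on $\partial Q$. Let $V$ be the analog of $e^-$ in the landscape shifted further by $\psi$. Then $V+\psi$ is stable for $\tilde R$ in the original landscape and has boundary value $h$. Thus $e^+\le V+\psi$, and (A3) gives

$$\mathbb E\,e^+_x-\mathbb E\,e^-_x\le\psi_x.\tag{C4}$$

Here $\psi_x/2h$ is the probability that a walk leaves $Q$ alive, if it is killed with probability $\nu/(2d+\nu)$ at each visit to a well. By (L1) and (L2), the walk hits a well before moving a distance $2q$ with probability at least $cq^{-d}$. Hence

$$\psi_x\le2h\exp(-c\nu\rho/q^{d+1})\le\exp(-\rho^{1/4}).$$

Let $1/\theta$ be a positive integer, and put

$$Z_x=U_x(\theta)-U_x(0),\qquad\tilde Z_x=\theta+e^+_x(\theta)-e^-_x(0).$$

Define $Z_y$ and $\tilde Z_y$ likewise, using $Q_\rho(y)$. The variables $\tilde Z_x$ and $\tilde Z_y$ are independent, and nonnegative by (A2). By (C4), their means are at most $\theta+\exp(-\rho^{1/4})$. By (C1), they dominate $Z_x$ and $Z_y$ except with probability $\exp(-\rho^c)$. Also by (C1), $Z_x$ and $Z_y$ have fourth moments at most $\gamma^{-C}$.

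Split $[0,1)$ into intervals of length $\theta$. Stationarity and Hölder's inequality give

$$\mathbb E\sum_{0\le w<1}S_xS_y\le\frac{\mathbb E\,Z_xZ_y}{\theta}\le\frac{(\theta+\exp(-\rho^{1/4}))^2+\gamma^{-C}\exp(-\rho^c/2)}{\theta}.$$

We may assume $c\le1/4$. Choosing $\theta$ comparable to $\exp(-\rho^c/4)$, and decreasing $c$, gives

$$\mathbb E\sum_{0\le w<1}S_xS_y\le\exp(-\rho^{c}).\tag{C5}$$

Finally, let $\rho_0$ be a small multiple of $s^{1/(d+1)}$. Suppose $|e|\le\rho_0$ on $Q_{\rho_0}(x)$ at $w=0$ and $w=1$. Then the blocks of this cube slip by at most $s-1$ in total. An event larger than $s$ must have slip at least $1$ outside the cube.

The left side of (C3) is therefore at most the sum of (C5) over $y\notin Q_{\rho_0}(x)$, plus the contribution of the exceptional event. The latter is controlled by (C1) and the Cauchy–Schwarz inequality. This proves (C3). ∎

## Appendix D: The pressure sweep

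We prove Theorem 3 by an energy balance. The plate supplies little more than $f_c$ per unit slip, whereas sustained slip away from the window costs at least about $f_c+c\gamma$.

Put $Y=\log n/\varepsilon\gamma$ and $\eta=c\varepsilon\gamma$, with $c$ small. We allow perturbations of the strength up to $\eta$, under which (A4) still holds. Let $r$ be the least power of $\Gamma$ above $Y^{C'}$. Let $L$ be the least power of $\Gamma$ above $r/\eta$, and put $w_s=\eta L^2/16d$.

If the exponent in $s_*$ is large enough, then $k^{1/2}L^2/\eta$ and $L^{d+2}/s_*$ are as small as needed below. All cubes used then fit in the torus. Also $\log(1/k)\le2\log n$.

**Tests.** Consider a sweep starting at $w_0\ge10/k$. By (A4), its states of rest satisfy $|\Delta u|\le2$ and $|u-w_0|\le2/k$.

Take a grid of spacing $r_0=\lfloor\eta r/\log n\rfloor$ in $Q_{2r}(x)$. Suppose two such functions have the same integer parts on the grid. Let $\mathcal M(\rho)$ be their largest difference on $\bar Q_\rho(x)$. By (L3),

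$$\mathcal M(\rho)\le Cr_0^2+\tfrac12\mathcal M(\rho+Cr_0)\qquad(\rho\le3r/2).$$

Iterating gives $\mathcal M(r)\le\eta r^2$. So each state of rest is within $\eta r^2$ on $\bar Q_r(x)$ of a member $g$ of a deterministic list. The list has length at most $\exp(Y^C)$, with $C$ independent of $C'$.

Call the sweep *good* if all the following tests pass.

1. On each window: forcing $f_c+\eta$, any constant integer boundary value in $[w_0-5/k,w_0]$, and tolerance $\eta/8d$.
2. On each $Q_r(x)$: forcing $a'$ or $a'-\delta F_*1_W$ with $a'\in\eta\mathbb Z\cap[0,3]$, boundary values $g+\eta r^2$ with $g$ listed, and tolerance $\eta$.

For large $C'$, Proposition B bounds the probability of a bad sweep by $\eta k$.

**The force supplied.** Suppose a sweep starts with $k(w-u_*)\ge f_c+3\eta$, where $u_*=\min u$. Let $V$ be the equilibrium of the first test with boundary value $\lfloor u_*\rfloor$. By (A1), $V\le u_*+L^2$.

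At the time of rest when the window has $P=0$, the function $\min(u,V)$ is stable for the forcing $f_c+\eta$. Hence $u\ge V$. If the test passes, (L1) gives $u\ge u_*+2w_s$ within distance $L/2$ of the center. These sets cover the torus, so the lag $w-\min u$ falls by at least $w_s$ over the sweep.

The lag never exceeds $2/k$ and rises by at most $w_s$ per sweep. The tests of a good sweep cover the preceding $\lceil2/kw_s\rceil$ sweeps. Consequently, throughout a good sweep,

$$k(w_0+w_s-\min u)\le f_c+4\eta.\tag{D1}$$

**The force required.** Let a bar denote convolution with the probability kernel proportional to $G_{Q_r}(0,\cdot)$. At the end of every stage of a good sweep,

$$\bar\tau_x\ge f_c-C\eta.\tag{D2}$$

Suppose in addition that, since an earlier time of rest $t_0$, all wells in $Q=Q_r(x)$ have been at $-\delta$ and $\bar u_x$ has increased by at least $Cr^2$. Then

$$\bar\tau_x\ge f_c+c\gamma-C\eta.\tag{D3}$$

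To prove these, put $a=k(w-u_x)$ and choose $a'\in\eta\mathbb Z\cap[a+2\eta,a+3\eta]$. Let $f=a'$ for (D2), and $f=a'-\delta F_*1_W$ for (D3). Let $V$ be the equilibrium of the second test, with $g$ approximating $u$.

By (A1), $V\ge H_Qu-r^2$. By (L3) and (A4), neighboring slips differ by at most $Ck^{-1/2}$. Hence $k(w-V)<a+\eta$ in $Q$. A block touching $V$ from below therefore has force strictly less than its strength. This holds at all earlier times for (D2), since $P\le0$, and since $t_0$ for (D3).

For (D2), $V$ lies above the initial state $0$. For (D3), (L4) gives $u-u(t_0)\ge2r^2$ on $\partial Q$, so $V\ge H_Qu(t_0)+r^2\ge u(t_0)$. In both cases no-passing yields

$$u_x\le V_x\le H_Qu(x)+G_Q(f-f_c)(x)+3\eta r^2 .$$

Since $H_Qu-u=G_Q\Delta u$, division by $G_Q1(x)$ and (L2) prove (D2) and (D3).

**Energy balance.** Number the stages by $i$. Let $w_i,u^i,\tau^i$ be the values at the end of stage $i$, and put $\zeta^i=u^i-u^{i-1}$. The elastic energy

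$$\tfrac12\sum|\nabla\bar u|^2+\tfrac k2\sum(w-\bar u)^2$$

is convex, nonnegative and initially zero. Its gradient in $\bar u$ is $-\bar\tau$. Varying first $w$ and then $\bar u$ in each stage gives

$$\sum_{i,x}\bar\tau^i_x\bar\zeta^i_x\le\sum_i(w_i-w_{i-1})\sum_xk(w_i-\bar u^{i-1}_x).\tag{D4}$$

Sum over whole sweeps up to $w=T$. A bad sweep contains at most $Cn/k$ of slip or work. Bad sweeps and the initial loading therefore contribute at most $C\eta nT+o(T)$ in expectation.

By (D1), the right side of (D4) has mean at most $(f_c+C\eta)nT+o(T)$. The total slip is $nT+o(T)$. By (D2), the sum of $\bar\zeta^i_x$ over the pairs $(i,x)$ to which (D3) applies has mean at most $C(\eta/\gamma)nT+o(T)$.

Let $z_i$ be the center of the window in stage $i$. In each sweep, the stages with $x\notin Q_{2L}(z_i)$ form at most $C$ runs of consecutive stages. In each run of a good sweep, (D3) applies to all but $Cr^2$ of the increase of $\bar u_x$. Note that $r^2/w_s\le C\eta$. Hence the slip $O_i$ outside $Q_{3L}(z_i)$ during stage $i$ satisfies

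$$\mathbb E\sum_iO_i\le C(\eta/\gamma)\,nT+o(T).$$

Finally, apply (L4) to $\zeta^i$ on $Q_{4L}(z_i)$. It bounds the total slip of stage $i$ by $CL^{d+2}+CO_i$. A stage containing an event larger than $s_*$ therefore has total slip at most $CO_i$. Every event lies in one stage, so $\Phi(s_*)\le C\eta/\gamma\le\varepsilon$. ∎

## Appendix E: The lower bound

We prove Theorem 1 by counting the asperities at which an event can start.

A block leaves an asperity with force at least $\frac34(1-\delta)$. Before it reaches the next one, its force falls by at most $(2d+1)a_0=\frac14$, and so remains above $\frac14(1+\delta)$. By (A4), every block has passed an asperity once $w\ge3/k$. From then on, all blocks sit on asperities at rest, and all slip occurs in events.

In an event of positive size, call an asperity that is left first its *epicenter*. Each asperity serves at most once. By (M1) and (M2), its peak is within $\delta1_W(x)$ of the force at the start of the event. That force satisfies

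$$\tau_x\in k(w-u_x)+\Delta\beta_x+a_0\mathbb Z.\tag{E1}$$

Let $U^\pm(w)$ be the equilibria for the forcings $k(w-\cdot)\pm\delta1_W$. For integers $j\ge3/k$ and $w\in[j,j+1]$, minimality and no-passing give $U^-(j)\le u\le U^+(j+2)$, whatever the controller does.

By (A3), $U^\pm\mp\psi$ has the law of $U^0$, where $(k-\Delta)\psi=\delta1_W$. The function $\psi$ is $q$-periodic with $|\Delta\psi|\le\delta$, so (L3) bounds its oscillation by $Cq^2$. The mean of $k\psi$ is $\gamma$. Hence $0\le k\psi\le2\gamma$ when $k\le\gamma^C$.

Now (C2) shows that, for each $x$ and $j$,

$$|k(w-u_x)-f_c|\le3\gamma\quad\text{throughout }j\le w\le j+1,\tag{E2}$$

except with probability $2\exp(-k^{-c})$. Block $x$ leaves at most $C/k$ asperities in this interval. Failures of (E2) thus contribute at most $\gamma$ epicenters on average, per block and unit of $w$.

By (E1), every other epicenter has its peak within $3\gamma+\delta1_W(x)$ of the set $f_c+\Delta\beta_x+a_0\mathbb Z$. This condition does not involve the controller. Given the phases, it has probability at most $C(\gamma+\delta1_W(x))$.

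Since $|W|=n/q^d$, the expected number of events of positive size with $3/k\le w\le T$ is at most $C\gamma nT+o(T)$. Those of size at most $s$ release on average at most $C\gamma s\,nT+o(T)$ of the total slip $nT+o(T)$. This proves the first assertion.

The input $P=0$ satisfies (3) for every $\delta$. Taking $q=1$ and $\delta=k^{1/C}$ proves the second. ∎

## References

Armstrong, S. N., & Smart, C. K. (2014). Quantitative stochastic homogenization of elliptic equations in nondivergence form. *Arch. Ration. Mech. Anal., 214*, 867–911.

Barés, J., & Bonamy, D. (2020). Controlling crackling dynamics by triggering low intensity avalanches. arXiv:2010.14807.

Bodineau, T., & Teixeira, A. (2015). Interface motion in random media. *Commun. Math. Phys., 334*. arXiv:1311.5138.

Bourgain, J., Kahn, J., Kalai, G., Katznelson, Y., & Linial, N. (1992). The influence of variables in product spaces. *Israel J. Math., 77*, 55–64.

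Burridge, R., & Knopoff, L. (1967). Model and theoretical seismicity. *Bull. Seismol. Soc. Am., 57*, 341–371.

Caffarelli, L. A., & Souganidis, P. E. (2010). Rates of convergence for the homogenization of fully nonlinear uniformly elliptic PDE in random media. *Invent. Math., 180*, 301–360.

Cajueiro, D. O., & Andrade, R. F. S. (2010). Controlling self-organized criticality in sandpile models. *Phys. Rev. E, 81*, 015102.

de Jongh, M. C., Boucherie, R. J., & van Lieshout, M. N. M. (2026a). Optimal local interventions in the two-dimensional Abelian sandpile model. arXiv:2603.24459.

de Jongh, M. C., Járai, A. A., Boucherie, R. J., & van Lieshout, M. N. M. (2026b). Controlling avalanche sizes in the Abelian sandpile model. arXiv:2611.15549.

Dembin, B., Elboim, D., Hadas, D., & Peled, R. (2024). Minimal surfaces in random environment. arXiv:2401.06768.

Fisher, D. S., Dahmen, K., Ramanathan, S., & Ben-Zion, Y. (1997). Statistics of earthquakes in simple models of heterogeneous faults. *Phys. Rev. Lett., 78*, 4885.

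Friedgut, E., & Kalai, G. (1996). Every monotone graph property has a sharp threshold. *Proc. Amer. Math. Soc., 124*, 2993–3002.

Grimmett, G. R., Janson, S., & Norris, J. R. (2016). Influence in product spaces. *Adv. Appl. Probab., 48A*. arXiv:1207.1780.

Gutiérrez-Oribio, D., Stefanou, I., & Plestan, F. (2024). Passivity-based control of underactuated mechanical systems with Coulomb friction: Application to earthquake prevention. *Automatica, 165*.

Gutiérrez-Oribio, D., Tzortzopoulos, G., Stefanou, I., & Plestan, F. (2023). Earthquake control: An emerging application for robust control. Theory and experimental tests. *IEEE Trans. Control Syst. Technol.* doi:10.1109/TCST.2023.3242431.

Lawler, G. F., & Limic, V. (2010). *Random Walk: A Modern Introduction.* Cambridge University Press.

Middleton, A. A. (1992). Asymptotic uniqueness of the sliding state for charge-density waves. *Phys. Rev. Lett., 68*, 670.

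Narayan, O., & Fisher, D. S. (1993). Threshold critical dynamics of driven interfaces in random media. *Phys. Rev. B, 48*, 7030.

Noël, P.-A., Brummitt, C. D., & D'Souza, R. M. (2013). Controlling self-organizing dynamics on networks using models that self-organize. *Phys. Rev. Lett., 111*, 078701.

Raleigh, C. B., Healy, J. H., & Bredehoeft, J. D. (1976). An experiment in earthquake control at Rangely, Colorado. *Science, 191*, 1230–1237.

Rosso, A., Le Doussal, P., & Wiese, K. J. (2009). Avalanche-size distribution at the depinning transition: A numerical test of the theory. *Phys. Rev. B, 80*, 144204.

Stefanou, I. (2020). Control instabilities and incite slow-slip in generalized Burridge-Knopoff models. arXiv:2008.03755.

Stefanou, I., & Tzortzopoulos, G. (2022). Preventing instabilities and inducing controlled, slow-slip in frictionally unstable systems. *J. Geophys. Res. Solid Earth, 127*.
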